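# Monitoring Stealthy Diffusion from Many Seeds: A Square-Root Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A targeted worm succeeds if it reaches its target before it is seen on a monitored machine. Haghtalab, Laszka, Procaccia, Vorobeychik and Koutsoukos showed how to place monitors against an attacker who observes the placement and picks one seed node, and asked about attackers with $b$ seeds. Robust submodular optimization handles such attackers by multiplying the monitor budget by about $b\ln N$, where $N$ is the number of possible seeds. We show that the linear dependence on $b$ is avoidable. Given the attacker's best responses, a simple algorithm finds $O(k\sqrt b\log n)$ monitors in an $n$-node network whose risk is at most $1+\epsilon$ times that of the best $k$ monitors, up to an inverse-polynomial term. With no oracle, it gives the same protection in polynomial time against all attackers with a fixed polynomial running time. For fixed $b$ and accuracy, we determine the optimal increase in budget to be $\Theta(\min\{b,1/\epsilon\}\ln N)$. For large $b$, we use private information retrieval to show that no polylogarithmic increase suffices, even when best responses are available, unless NP has randomized quasi-polynomial-time algorithms.**

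## I. Introduction

Many problems about network diffusion are tractable because their objectives are submodular. This is so for spreading influence [3] and for detecting outbreaks [4]. Haghtalab et al. [1] brought the same tools to targeted malware, where the infection races against detection. In their maximin setting, a defender monitors $k$ nodes, and an attacker who knows these nodes chooses one of $N$ possible seeds. They showed that $Nk\ln(1/\epsilon)$ monitors can be made nearly as good as the best $k$. They also showed that an increase in budget by a factor of about $\ln N$ is unavoidable.

An attacker who can plant one infected drive can usually plant several. Extra seeds reach the target sooner but also expose the attack, so the attacker's payoff is not monotone. The defender's problem against $b$ seeds is posed as open in [1]. The journal version [2] extends parts of the analysis to several seeds.

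The best published guarantee we know comes from regarding each of the roughly $N^b$ seed sets as a scenario. The Saturate method of Krause et al. [5] then comes within $\gamma$ of the optimum using $O(k(b\ln N+\ln(1/\gamma)))$ monitors. Other work computes randomized placements [6], [7], and Tang [8] does so for a version of stealthy diffusion, using an attacker oracle. Converting a randomized placement into one that can be made public again takes a union bound over the seed sets.

That conversion must lose a factor of order $b$. Take $2b$ seeds. Each infects its own candidate monitor in one step, and independently reaches the target in two steps with probability $1/b$. Against $\kappa$ monitors drawn secretly and uniformly, an attack with $x$ seeds succeeds with probability at most $(x/b)(1-x/(2b))^\kappa\le 1/\kappa$. Against any $b$ public monitors, some attack succeeds with probability at least $1-1/e$. A sublinear bound must therefore use the fact that the optimal placement is itself public.

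### A. Approach

Our defender interacts with a *responder*, which is any procedure that maps a placement to an attack. It may be an exact oracle, a heuristic, or a red team. We seek a placement against which the responder does hardly better than an optimal attacker does against the optimal $k$ monitors.

The algorithm rests on two observations.

1. *Attacks can be trimmed.* The optimal placement withstands every subset of an attack. So if an attack does too well against our placement, the optimal placement catches it even after seeds that contribute little are removed.
2. *Such detection has short witnesses.* About $\sqrt b$ of the seeds and $\sqrt b$ simulated cascades suffice to expose an optimal monitor. A union bound is needed only over these witnesses.

Several ingredients are borrowed. The outer loop is the reweighting scheme of Clarkson [9] and of Brönnimann and Goodrich [10]. Trimming plays the role of the knapsack-cover inequalities of Carr et al. [11]. The witness argument is a form of sample compression [13], and its square root has the same origin as in the Katz–Trevisan bound for locally decodable codes [12]. Scanning a ranking until a random set is hit, as in Lemma 3, also appears in work on stable lotteries [14].

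### B. Results

Call the attacker's best success probability the *risk*, and let $R_k$ be the least risk attainable with $k$ monitors. All results hold in both diffusion models of [1].

Section III gives the main theorem. Any responder can be held to success probability $(1+\epsilon)R_k+\gamma$ with

$$O\!\left(k\left[\frac{\ln(N/\gamma)}{\epsilon}+\sqrt{\frac{b\,\ln N\,\ln(1/\gamma)}{\epsilon}}\right]\right)\tag{1}$$

monitors. For fixed $\epsilon$ and $\gamma$, this is $O(k\ln N)$ whenever $b\le\ln N$, the order already needed for one seed. With no limit on the number of seeds it is $O(k\sqrt{N\ln N})$.

Section IV shows that for fixed $b$, a factor of nearly $(b-1)\ln N$ is necessary at accuracy $1/(3b)$. This determines the optimal factor for fixed parameters up to an absolute constant.

Section V shows that the factor in (1) cannot be made polylogarithmic. An attacker can arrange its seeds as the answers of a private information retrieval scheme. We do not determine the right exponent of $b$ when $b$ is large.

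## II. Model

We use the model of [1]. The network is an undirected graph on $n$ nodes, with a probability $p_e$ on each edge. It has a target $t$, a set $\mathcal S$ of $N\ge2$ possible seeds, and a nonempty set $\mathcal M$ of candidate monitors. An *attack* is a nonempty set $S\subseteq\mathcal S$ with $|S|\le b$, where $b\le N$. Its nodes are infected at time $0$.

In the *independent cascade* (IC) model, a newly infected node tries each incident edge once. In the *repeated independent cascade* (RIC) model, it tries again in every round. Equivalently, a *realization* $\omega$ gives each edge an independent delay. Under IC the delay is $1$ with probability $p_e$ and is otherwise infinite. Under RIC it is geometric with parameter $p_e$.

Let $d_\omega(s,v)$ be the resulting shortest-path distance. For sets, let $d_\omega(X,Y)$ be the minimum over pairs, with $\min\emptyset=\infty$. Attack $S$ infects $v$ at time $d_\omega(S,v)$.

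A realization is *successful* for $(M,S)$ if $d_\omega(S,t)$ is finite and at most $d_\omega(S,M)$. Thus ties favor the attacker. Write $A(M,S)$ for the probability of success, and for $k\ge1$ define

$$R(M)=\max_S A(M,S),\qquad R_k=\min_{M\subseteq\mathcal M,\ |M|\le k}R(M).$$

The defender's maximin utility is $1-R(M)$. We fix a set $M^*$ attaining $R_k$.

The *leader* of $S$ in $\omega$ is the seed of $S$ nearest to $t$, with ties broken by a fixed order. A responder may be randomized. It is *$\eta$-optimal* if its answer $S$ to every $M$ satisfies $A(M,S)\ge R(M)-\eta$.

## III. Many Seeds: The Square-Root Bound

The algorithm keeps a weight on each candidate monitor, samples a placement, and asks for an attack. It then replays a few successful cascades from a few of the attack's seeds. Every candidate that would have raised the alarm earlier than the current placement has its weight doubled.

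**Algorithm 1** Witness Reweighting

*Input:* an instance, budgets $k$ and $b$, a responder, and $\epsilon,\gamma,\delta\in(0,\frac12]$.

1. Set $\lambda=\ln(4/\gamma)$ and $\theta=\max\{1,\sqrt{\epsilon b\lambda/\ln N}\}$, and let
$$r=\Big\lceil\frac{48\theta}{\epsilon}\Big\rceil,\qquad j=\Big\lceil\frac8\epsilon+\frac{2b}\theta\Big\rceil,\qquad L=\lceil48k(r\ln N+j\lambda+2)\rceil.$$
2. Run $\lceil\log_2(2/\delta)\rceil$ epochs. An epoch starts with $y(m)=1$ for all $m\in\mathcal M$ and has $H=\lceil8k\ln|\mathcal M|\rceil+3$ rounds, each as follows.
   - a) Form $M$ from $L$ independent draws from the distribution $w=y/\sum_m y(m)$. Let $S$ be the responder's answer to $M$.
   - b) Estimate $A(M,S)$ to within $\gamma/4$ by an empirical frequency $\hat A$. If $\hat A\le3\gamma/4$, output $(M,S)$ and halt.
   - c) Form $T\subseteq S$ from $r$ independent draws. Each is, with equal probability, a uniform element of $S$ or the leader of a fresh realization conditioned on success.
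   - d) Draw fresh independent realizations $\omega_1,\dots,\omega_j$ conditioned on success. Double $y$ on the set
$$B=\{m\in\mathcal M:\ d_{\omega_i}(T,m)<d_{\omega_i}(T,M)\text{ for some }i\}.\tag{2}$$

*Output:* the pair $(M,S)$ with the smallest $\hat A$ over all rounds.

**Theorem 1.** *For every responder, Algorithm 1 makes $O(k\log(2|\mathcal M|)\log(1/\delta))$ calls to it, and otherwise runs in expected time $\mathrm{poly}(n,k,\frac1\epsilon,\frac1\gamma,\log\frac1\delta)$. It outputs a set $M$ whose size is bounded by (1), together with the responder's answer $S$ to $M$. With probability at least $1-\delta$,*

$$A(M,S)\le(1+\epsilon)R_k+\gamma.$$

The first two lemmas show that, while the responder does too well, $B$ is likely to contain an optimal monitor. The third shows that $B$ has small weight.

For a pair $(M,S)$ with $A(M,S)>0$, let $P$ be the law of $\omega$ conditioned on success. For $X\subseteq S$ put

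$$\pi(X)=P[\text{the leader is in }X],\qquad g(X)=P[d_\omega(X,M^*)<d_\omega(S,t)].$$

**Lemma 1.** *If $A(M,S)>(1+\epsilon)R_k$, then $\pi(D)+g(S\setminus D)\ge\epsilon/2$ for every $D\subseteq S$.*

*Proof:* This is clear for $D=S$. Otherwise $S\setminus D$ is an attack. Consider a realization that is successful for $(M,S)$, has its leader outside $D$, and satisfies $d_\omega(S\setminus D,M^*)\ge d_\omega(S,t)$. Then $d_\omega(S\setminus D,t)=d_\omega(S,t)$, so the realization is also successful for $(M^*,S\setminus D)$. Hence

$$A(M,S)\,\big(1-\pi(D)-g(S\setminus D)\big)\le A(M^*,S\setminus D)\le R_k.$$

It follows that $\pi(D)+g(S\setminus D)\ge1-\frac1{1+\epsilon}\ge\epsilon/2$. ∎

**Lemma 2.** *If $A(M,S)>(1+\epsilon)R_k$, then steps (c) and (d) give $B\cap M^*\neq\emptyset$ with probability at least $1/2$.*

*Proof:* The value $g(X)$ is the probability of a union of events, one for each $s\in X$. So $g$ is monotone and submodular, and $g(\emptyset)=0$.

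Suppose $g(X)<\epsilon/4$. Let $\Delta(s)=g(X\cup\{s\})-g(X)$ and $D=\{s\in S:\Delta(s)\ge1/b\}$. Submodularity gives $g(S\setminus D)\le g(X)+\sum_{s\in S\setminus D}\Delta(s)$. Lemma 1 then gives

$$\pi(D)+\sum_{s\in S\setminus D}\Delta(s)\ge\epsilon/4.$$

A draw in step (c) equals $s$ with probability $\frac12\pi(\{s\})+\frac1{2|S|}$. Since $|S|\le b$, such a draw satisfies

$$\mathbb E\min\{1,b\Delta(s)\}\ \ge\ \frac{\pi(D)}2+\frac12\sum_{s\in S\setminus D}\Delta(s)\ \ge\ \frac\epsilon8.\tag{3}$$

Let $T_i$ consist of the first $i$ draws. Put $Y_i=\min\{1,\,b(g(T_i)-g(T_{i-1}))\}$ if $g(T_{i-1})<\epsilon/4$, and $Y_i=1$ otherwise. By (3), each $Y_i$ has mean at least $\epsilon/8$ given the earlier draws. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\,e^{-\sum_iY_i}\le(1-\epsilon/16)^r\le e^{-3\theta}.$$

By Markov's inequality, $\sum_iY_i\ge\theta$ except with probability $e^{-2\theta}\le e^{-2}$.

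When $\sum_iY_i\ge\theta$, either $g(T)\ge\epsilon/4$, or $g(T)\ge\sum_iY_i/b\ge\theta/b$. In both cases $j\,g(T)\ge2$. So, except with a further probability $e^{-2}$, some $\omega_i$ satisfies

$$d_{\omega_i}(T,M^*)<d_{\omega_i}(S,t)\le d_{\omega_i}(S,M)\le d_{\omega_i}(T,M).$$

Then $B$ meets $M^*$. Finally, $1-2e^{-2}>1/2$. ∎

**Lemma 3.** *Condition on everything before a round. Suppose that steps (c) and (d) are run only when $A(M,S)\ge\gamma/2$, and put $B=\emptyset$ if they are not run. Then $\mathbb E\,w(B)\le\frac1{12k}$.*

*Proof:* First fix a set $T$ and realizations $\omega_1,\dots,\omega_j$ in advance. Let $B(M)$ be the set (2) and put $F(M)=\exp(L\,w(B(M))/4)$. We claim that

$$\mathbb E_M\,F(M)\le2^{j+1}.\tag{4}$$

Let $M$ consist of the first $L$ terms of an infinite sequence of independent draws from $w$. Let $M'$ consist of the first $K$ terms, where $K$ is an independent Poisson variable with mean $L/2$. The events $m\notin M'$ are then independent, with probabilities $e^{-Lw(m)/2}$.

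For $i=1,\dots,j$, scan the candidates in nondecreasing order of $d_{\omega_i}(T,\cdot)$. Reveal whether each one is in $M'$, and stop at the first member of $M'$. Let $Z_i$ be the total weight of the candidates that are newly found to be absent during scan $i$.

Given the earlier scans, $Z_i>x$ requires a specific set of unrevealed candidates, of weight more than $x$, to be absent. This has probability at most $e^{-Lx/2}$. Hence $e^{LZ_i/4}$ has conditional mean at most $2$. Every member of $B(M')$ is found to be absent in some scan, so $w(B(M'))\le\sum_iZ_i$ and $\mathbb E\,F(M')\le2^j$.

The event $K\le L$ has probability at least $1/2$ and is independent of $M$. On this event $M'\subseteq M$, so $F(M)\le F(M')$. This proves (4).

In the algorithm, $T$ and the $\omega_i$ depend on $M$. However, $T$ is one of at most $N^r$ subsets of $\mathcal S$. Moreover, given $M$, $S$ and $T$, the law of $(\omega_1,\dots,\omega_j)$ has density at most $(2/\gamma)^j$ with respect to $j$ unconditioned realizations. Summing (4) over $T$, and averaging it over unconditioned realizations, gives

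$$\mathbb E\,e^{Lw(B)/4}\le1+N^r(2/\gamma)^j\,2^{j+1}\le3N^re^{j\lambda}.$$

By Jensen's inequality, $\mathbb E\,w(B)\le\frac4L(\ln3+r\ln N+j\lambda)\le\frac1{12k}$. ∎

*Proof of Theorem 1:* By Hoeffding's inequality, polynomially many simulations make all the estimates accurate to within $\gamma/4$, with probability at least $1-\delta/2$. For the analysis, replace each inaccurate estimate by the exact value. The modified process agrees with the real one with probability at least $1-\delta/2$, and it satisfies the hypothesis of Lemma 3.

Call a round *good* if it halts in step (b) or has $A(M,S)\le(1+\epsilon)R_k$. Fix an epoch and condition on the past. Let $\sigma$ be the index of its first good round, or $H$ if it has none. Define

$$\Phi=\ln\sum_{m\in\mathcal M}y(m)-\frac1k\sum_{m\in M^*}\ln y(m).$$

Initially $\Phi=\ln|\mathcal M|$. Always $\Phi\ge0$, because $|M^*|\le k$ and all weights are at least $1$. A round increases $\Phi$ by at most

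$$w(B)-\frac{\ln2}k\,\mathbf 1[B\cap M^*\neq\emptyset].$$

Whether $\sigma\ge i$ is determined before round $i$. Whether round $i$ is good is determined before its step (c). At least $\sigma-1$ of the first $\sigma$ rounds are not good. Lemmas 2 and 3, with $\frac12\ln2\ge\frac13$, therefore give

$$0\le\ln|\mathcal M|+\frac{\mathbb E\sigma}{12k}-\frac{\mathbb E\sigma-1}{3k}.$$

So $\mathbb E\sigma\le4k\ln|\mathcal M|+\frac43\le H/2$, and the epoch has a good round with probability at least $1/2$. Some epoch has one with probability at least $1-\delta/2$.

If the algorithm halts in step (b), its output has $A(M,S)\le\gamma$. If it does not halt there and some round is good, the pair with the smallest estimate has $A(M,S)\le(1+\epsilon)R_k+\gamma/2$.

For the size, the choice of $\theta$ gives

$$r\ln N\le49\Big(\frac{\ln N}\epsilon+\sqrt{\frac{b\lambda\ln N}\epsilon}\Big),\qquad j\lambda\le\frac{9\lambda}\epsilon+2\sqrt{\frac{b\lambda\ln N}\epsilon}.$$

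Since $|M|\le L$, this yields (1).

For the running time, rejection sampling produces a successful realization in $1/A(M,S)$ trials on average. By Markov's inequality, a round of the real process passes step (b) with probability at most $4A(M,S)/(3\gamma)$. So steps (c) and (d) use $O((r+j)/\gamma)$ simulations per round in expectation. ∎

**Corollary 1.** *With an $\eta$-optimal responder, $R(M)\le(1+\epsilon)R_k+\gamma+\eta$ with probability at least $1-\delta$. For fixed $b$, this guarantee is attainable in polynomial time with no oracle.*

*Proof:* The first claim follows from $R(M)\le A(M,S)+\eta$. For the second, answer each call by estimating the values of all of the at most $N^b$ attacks, with a sufficiently small failure probability. ∎

For large $b$, best responses may be hard to find. They are then hard for the attacker as well, and Theorem 1 asks nothing of the responder.

**Corollary 2.** *Fix $c\ge1$ and let $z$ be the input length. An expected polynomial-time algorithm with no oracle finds a set $M$ of size (1) that has the following property with probability at least $1-\delta$. Every randomized program of length at most $\log_2z$, given the instance and $M$ and run for $z^c$ steps, finds an attack with $A(M,S)>(1+\epsilon)R_k+2\gamma$ with probability at most $\delta$.*

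*Proof:* Use Levin's device of running all short programs. There are at most $2z$ of them, and we replace invalid outputs by a fixed attack. Our responder runs each program $\lceil\delta^{-1}\ln(2z/\delta')\rceil$ times. It estimates the values of all resulting attacks to within $\gamma/2$, with total failure probability $\delta'$, and returns the attack with the largest estimate.

For a given program, let $v$ be the largest number such that its attack has value at least $v$ with probability at least $\delta$. Its attack has value above $v$ with probability less than $\delta$. Except with probability $2\delta'$, every program reaches its $v$ in some run and all estimates are accurate. The returned attack then has value at least $v-\gamma$, for every program.

Choose $\delta'$ so that this holds in all calls with probability at least $1-\delta/2$. Theorem 1, applied with $\delta/2$, gives $v\le(1+\epsilon)R_k+2\gamma$ for the output placement. ∎

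## IV. Few Seeds: A Matching Lower Bound

For fixed parameters and large $N$, the bound (1) is $O(k\ln N/\epsilon)$, with a constant independent of $b$. We now show that this order is optimal when $b\ge1/\epsilon$.

**Theorem 2.** *Fix $b\ge3$ and $\eta>0$. Under IC and RIC, it is NP-hard to find $M$ with*

$$|M|\le(b-1-\eta)\,k\ln N\qquad\text{and}\qquad R(M)\le R_k+\frac1{3b}.$$

*This remains true if the attacker may use more than $b$ seeds.*

*Proof:* For every fixed $\xi>0$, a 3SAT formula can be mapped in polynomial time to each of the following.

- A $b$-uniform hypergraph with edges $e_1,\dots,e_\mu$, and a number $\kappa$. The smallest vertex cover has size at most $\kappa$ if the formula is satisfiable, and more than $(b-1-\xi)\kappa$ otherwise [15].
- A family $\mathcal F$ of subsets of a set $U$, and a number $\kappa'$. The smallest set cover has size at most $\kappa'$ if the formula is satisfiable, and more than $(1-\xi)\kappa'\ln|U|$ otherwise [16], [17].

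Taking disjoint copies of the hypergraph ensures $\kappa\ge1/\xi$. The second reduction builds a universe at least as large as its input formula, so padding the formula ensures $|U|\ge(b\mu)^{1/\xi}$.

We build a network whose nodes have heights.

- At height $0$ are the target $t$ and a candidate monitor $m_0$.
- At height $1$ is a candidate monitor $(v,F)$ for each hypergraph vertex $v$ and each $F\in\mathcal F$.
- Also at height $1$ is a gate $(i,v)$ for each $i$ and each $v\in e_i$. It is joined to $t$ by an edge of probability $p=1/b$.
- At height $i+1$ is a possible seed $(i,v,x)$ for each $v\in e_i$ and $x\in U$.

Join seed $(i,v,x)$ to the gate $(i,v)$, to $m_0$, and to every $(v,F)$ with $x\in F$. Each connection is a separate path of probability-$1$ edges that descends one unit of height per edge.

Consider an attack whose seeds have smallest first coordinate $i$. A node of height $h\le1$ is infected no earlier than time $i+1-h$. Equality holds exactly when there is a descending path to it from a seed with first coordinate $i$, along which every first attempt succeeds. In particular, $m_0$ is infected at time $i+1$.

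Suppose $m_0\in M$. If some seed $(i,v,x)$ of the attack has $x\in F$ for a monitor $(v,F)\in M$, the attack fails. Otherwise it succeeds with probability $1-(1-p)^a$, where $a$ is the number of distinct $v$ among its seeds with first coordinate $i$. If $m_0\notin M$, these values are lower bounds.

Call $v$ *sealed* if the sets $F$ with $(v,F)\in M$ cover $U$. There are two consequences.

- If $m_0\in M$ and the sealed vertices form a vertex cover, then $R(M)\le1-(1-p)^{b-1}$, however many seeds are allowed.
- If some $e_i$ has no sealed vertex, then choosing one uncovered $x$ for each $v\in e_i$ gives $R(M)\ge1-(1-p)^b$.

The two bounds differ by $p(1-p)^{b-1}\ge\frac1{eb}>\frac1{3b}$.

Let $k=\kappa\kappa'+1$. If the formula is satisfiable, then $R_k\le1-(1-p)^{b-1}$, so any $M$ as in the theorem seals a vertex cover. If it is not satisfiable, sealing a vertex cover takes more than $(b-1-\xi)(1-\xi)\kappa\kappa'\ln|U|$ monitors.

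We have $k\le(1+\xi)\kappa\kappa'$ and $\ln N=\ln(b\mu|U|)\le(1+\xi)\ln|U|$. So for small $\xi$ this number of monitors exceeds $(b-1-\eta)k\ln N$. Checking the size and the sealed vertices of $M$ therefore decides satisfiability. ∎

**Corollary 3.** *Fix $b\ge3$ and $\gamma\le\epsilon\le1/18$, and assume $\mathrm{NP}\neq\mathrm{RP}$. For large $N$, the least factor by which a randomized polynomial-time algorithm must increase the budget to attain risk $(1+\epsilon)R_k+\gamma$ is $\Theta(\min\{b,1/\epsilon\}\ln N)$. The implied constants are absolute.*

*Proof:* For the lower bound, apply Theorem 2 with $\min\{b,\lfloor1/(6\epsilon)\rfloor\}$ in place of $b$. Corollary 1 gives the upper bound $O(\ln N/\epsilon)$.

To get $O(b\ln N)$, run Algorithm 1 with $T=S$, $r=b$ and $j=\lceil4/\epsilon\rceil$. Lemma 1 with $D=\emptyset$ gives $j\,g(T)\ge2$, so the conclusion of Lemma 2 holds. The rest of the proof is unchanged. ∎

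## V. Coded Attacks: No Polylogarithmic Bound

Corollary 3 suggests that at fixed accuracy the number of seeds might not matter at all. This is false when $b$ grows with the network.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for every fixed $\eta\in(0,\frac12)$, unless NP has randomized quasi-polynomial-time algorithms. Under IC or RIC, no randomized polynomial-time algorithm, given an instance with $R_k\le\eta$ and an arbitrary $\eta$-optimal responder, finds with probability at least $2/3$ a set $M$ with*

$$R(M)<1-\eta\qquad\text{and}\qquad|M|\le k\exp\!\Big(c\,\frac{(\ln\ln n)^2}{\ln\ln\ln n}\Big).$$

The reduction follows the pattern of the partition systems of Lund and Yannakakis [21]. Monitors come in complementary pairs. Each pair stops every attack on its gadget, but a set containing no pair can be evaded. We obtain this behavior from two-server private information retrieval (PIR), in the following form.

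An *additive code* for $\ell$ bits, of *cost* $h$, consists of:

- sets $X$ and $\Sigma$ of size at most $2^h$, and an encoding $C:\{0,1\}^\ell\to\Sigma^X$;
- for each $i\in[\ell]$, a partition of $X$ into ordered pairs, and a map $f_i$ from $X\times\Sigma$ to a group $\mathbb Z_\nu$ with $\nu\ge2$.

For every message $z$ and every pair $(x,x')$ of the $i$th partition, we require

$$f_i(x,C(z)_x)-f_i(x',C(z)_{x'})=z_i.$$

All of these objects must be computable in time $\mathrm{poly}(\ell,2^h)$.

The next lemma is the PIR scheme of Dvir and Gopi [18], in a form close to that of [20]. We include the calculation to verify additivity.

**Lemma 4.** *There are additive codes for $\ell$ bits of cost $2^{O(\sqrt{\log\ell\log\log\ell})}$.*

*Proof:* Grolmusz [19] explicitly constructs vectors $\mathbf u_i,\mathbf v_i\in\mathbb Z_6^D$ for $i\in[\ell]$, with $D=2^{O(\sqrt{\log\ell\log\log\ell})}$. They satisfy $\langle\mathbf u_i,\mathbf v_i\rangle=0$, and $\langle\mathbf u_l,\mathbf v_i\rangle\in\{1,3,4\}$ for $l\neq i$.

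Let $X$ consist of two copies of $\mathbb Z_2^D$. At position $x$ of either copy, store modulo $3$ the values

$$F(x)=\sum_l z_l(-1)^{\langle x,\mathbf u_l\rangle},\qquad G(x)=\sum_l z_l(-1)^{\langle x,\mathbf u_l\rangle}\mathbf u_l.$$

For index $i$, pair $x$ in the first copy with $x+\mathbf v_i$ in the second. Let $\phi_i(x)=(-1)^{\langle x,\mathbf u_i\rangle}(F(x)-\langle G(x),\mathbf v_i\rangle)$, which is a function of the position and its symbol. Modulo $3$,

$$\phi_i(x)+\phi_i(x+\mathbf v_i)=\sum_l z_l(-1)^{\langle x,\mathbf u_i+\mathbf u_l\rangle}\big(1-\langle\mathbf u_l,\mathbf v_i\rangle\big)\big(1+(-1)^{\langle\mathbf u_l,\mathbf v_i\rangle}\big).$$

Each term with $l\neq i$ vanishes, and the remaining term is $2z_i=-z_i$. Take $f_i=-\phi_i$ on the first copy and $f_i=\phi_i$ on the second. ∎

A *test* is a pair $(i,\beta)$ with $i\in[\ell]$ and $\beta\in\{0,1\}$. The *signature* $\mathrm{sig}_{i,\beta}(x,\sigma)$ of $(x,\sigma)\in X\times\Sigma$ has two parts. The first is the pair of the $i$th partition that contains $x$. The second is $f_i(x,\sigma)$ if $x$ comes first in that pair, and $f_i(x,\sigma)+\beta$ if $x$ comes second.

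We extend signatures coordinatewise to $(X\times\Sigma)^\tau$. A similar product is used for robust PIR [22]. The *position* of an element of $(X\times\Sigma)^\tau$ is its projection to $X^\tau$. Put $b=|X|^\tau$, and let $Y_z=\{(x,C(z)_x):x\in X\}^\tau$, which has one element at each position.

**Lemma 5.** *For every $i\in[\ell]$:*

*(a) $|\mathrm{sig}_{i,z_i}(Y_z)|=2^{-\tau}b$ for every message $z$.*

*(b) If $Y\subseteq(X\times\Sigma)^\tau$ uses $a$ distinct positions, then $|\mathrm{sig}_{i,0}(Y)|+|\mathrm{sig}_{i,1}(Y)|\ge2^{-\tau/2}a$.*

*Proof:* Group the positions into blocks of size $2^\tau$ according to their tuple of pairs. Different blocks have different signatures. By additivity, $\mathrm{sig}_{i,z_i}$ is constant on the part of $Y_z$ in each block. This proves (a).

The two signatures of an element differ exactly in the coordinates where its position comes second in its pair. So together they determine the position. If $Y$ uses $a'$ positions in a block, the product of its two signature counts in that block is therefore at least $a'$. One of the counts is at least $\sqrt{a'}\ge2^{-\tau/2}a'$. Summing over blocks proves (b). ∎

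A *label cover* instance is a bipartite graph with a map $\psi_e$ from left labels to right labels on each edge $e$. A set $M$ of (vertex, label) pairs *covers* the edge $e=(v,v')$ if it contains both $(v,\alpha)$ and $(v',\psi_e(\alpha))$ for some label $\alpha$.

**Lemma 6.** *Fix $\eta\in(0,\frac12)$. Take a label cover instance of size $s$ with at least one edge, right labels $[\ell]$, and at most $Q\ge2$ labels on either side. Take also an additive code for $\ell$ bits of cost $h$. In time $\mathrm{poly}(s)\,2^{O(h\log Q)}$, one can build a network whose candidate monitors are the (vertex, label) pairs, such that under IC and RIC:*

*(a) if $M$ covers every edge, then $R(M)\le\eta$;*

*(b) otherwise, an attack with $A(M,S)\ge1-\eta$ can be found within the same time bound.*

*Proof:* Let $K=\lceil\ln(2/\eta)\rceil$, and let $\tau$ be the least multiple of $4$ with $2^{\tau/4}\ge4QK/\eta$. The attacker's budget is $b=|X|^\tau\ge2^\tau$. Put $p=K/b$ and $q=2^{3\tau/4}/b$, both of which are at most $1$.

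On the edge $e=(v,v')$, give the candidate $(v,\alpha)$ the test $(\psi_e(\alpha),0)$, and give the candidate $(v',i)$ the test $(i,1)$. The network has four layers. Its links have probability $1$ unless stated otherwise.

- Layer 0 has a possible seed $(e,y)$ for each edge $e$ and each $y\in(X\times\Sigma)^\tau$.
- Layer 2 has the candidate monitors and a node $t'$. The target $t$ is in layer 3, and its only neighbor is $t'$.
- Layer 1 has a *position node* for each edge $e$ and each position. It is linked to the seeds of $e$ with that position, and to $t'$ with probability $p$.
- Layer 1 also has a *signature node* for each edge $e$, each candidate $m$ at an endpoint of $e$, and each signature under $m$'s test. It is linked to the seeds of $e$ with that signature, and to $m$ with probability $q$.
- A node $o_1$ in layer 1 is linked to all possible seeds. A node $o_2$ in layer 2 is linked to $o_1$ and to all candidate monitors.

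A node in layer $l$ is infected no earlier than time $l$. Through $o_2$, every candidate monitor is infected by time $3$. So when $M\neq\emptyset$, an attack succeeds exactly when $t'$ is infected at time $2$ and no member of $M$ is. These two events depend on disjoint sets of links.

Let $a$ count the position nodes adjacent to $S$, and let $a'$ count the signature nodes adjacent to both $S$ and $M$. Then

$$A(M,S)=\big(1-(1-p)^a\big)(1-q)^{a'}.\tag{5}$$

When $M=\emptyset$, the right side is a lower bound.

Suppose $M$ covers every edge. Then each edge has two monitors with tests $(i,0)$ and $(i,1)$ for some $i$. Summing Lemma 5(b) over the edges gives $a'\ge2^{-\tau/2}a$. Using $xe^{-x}\le1$,

$$A(M,S)\le pa\,e^{-q2^{-\tau/2}a}\le\frac{p\,2^{\tau/2}}q=K2^{-\tau/4}\le\eta.$$

Suppose instead that $M$ does not cover $e=(v,v')$. Set $z_i=1$ exactly when $(v',i)\in M$. Then every monitor of $M$ at $v$ or $v'$ has, on $e$, a test of the form $(i,z_i)$. The attack $S=\{e\}\times Y_z$ has $a=b$, and Lemma 5(a) gives $a'\le2Q\,2^{-\tau}b$. By (5),

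$$A(M,S)\ge1-e^{-K}-2Q\,2^{-\tau/4}\ge1-\eta.\qquad∎$$

*Proof of Theorem 3:* We use the PCP theorem and parallel repetition [23], [24]. There is a constant $c_0>0$ such that, for every $\rho\ge1$, a 3SAT formula of size $n_0$ maps in time $n_0^{O(\rho)}$ to a biregular label cover instance with $Q=7^\rho$ and $\ell=2^\rho$. If the formula is satisfiable, one label per vertex covers all edges. Otherwise, one label per vertex covers at most a $2^{-c_0\rho}$ fraction of them.

Replace each vertex by as many copies as there are vertices on the other side, and copy each edge between all copies of its endpoints. This makes the two sides equal in size. It preserves both properties, as one sees by picking a random copy of each vertex. Let $k$ be the resulting number of vertices.

The following averaging argument is standard [25]. Suppose $\Lambda k$ pairs cover all edges. On each side, at most a quarter of the vertices have more than $8\Lambda$ labels. By regularity, at least half of the edges avoid such vertices. Choosing one of each vertex's labels at random then covers an expected fraction at least $1/(128\Lambda^2)$ of the edges. So for an unsatisfiable formula, $\Lambda>2^{c_0\rho/2}/12$.

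Take $\rho=\lfloor c_1(\ln\ln n_0)^2/\ln\ln\ln n_0\rfloor$, with $c_1$ small enough that Lemma 4 gives $h\le\ln n_0$. Lemma 6 builds a network of size $n\le n_0^{O(\rho)}$, which is quasi-polynomial in $n_0$. For a small enough constant $c$ and large $n_0$, the budget factor in the theorem is less than $2^{c_0\rho/2}/12$.

Lemma 6 also lets us simulate an $\eta$-optimal responder. If the queried set covers every edge, return any attack. Otherwise return the attack from part (b).

Run the supposed algorithm with this responder. Accept if its output covers every edge and meets the size bound. If the formula is satisfiable, then $R_k\le\eta$, and any set with $R(M)<1-\eta$ covers every edge, so we accept with probability at least $2/3$. If it is not satisfiable, we never accept. ∎

Cheaper codes strengthen the theorem through the same proof. A recent preprint [26] gives two-server PIR with communication $2^{O((\log\log\ell)^2)}$. An additive code of that cost would raise the factor to $\exp(\exp(c\sqrt{\ln\ln n}))$, but we have not checked that the scheme meets our definition.

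A code of cost $O(\log\ell)$ would give a factor $2^{c\sqrt{\log n}}$, by taking $\rho=\lceil\ln n_0\rceil$. So under the assumption of Theorem 3, improving (1) to $k\,2^{o(\sqrt{\log n})}$ at fixed accuracy would rule out additive codes of logarithmic cost.

## VI. Generalizations

The proof of Theorem 1 does not use the graph, or the independence of its edges. It needs only two properties: the array $(d_\omega(s,v))$ can be sampled, and every nonempty subset of an attack is an attack. It therefore covers directed networks, continuous or correlated delays, and cost constraints on the seeds. Random detection delays and monitor failures can be added to the entries $d_\omega(s,m)$.

The target may also be part of the realization. If it is a uniformly random node, then $nA(M,S)$ is the expected number of nodes infected by the time of detection. This is the population-affected objective of [4]. Seeds count as infected, so $R_k\ge1/n$. With $\gamma=\epsilon/n$ and exact best responses, we obtain a $(1+2\epsilon)$-approximation to the least worst-case expected outbreak size, using $O(k(1/\epsilon+\sqrt{b/\epsilon})\log(n/\epsilon))$ monitors.

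The attacker may also be given more choices. If each seed can be launched at any of $J$ times, treat each (seed, time) pair as a seed, which replaces $N$ by $NJ$. If the attacker also selects one of $J$ targets or diffusion models, Lemmas 1 and 2 apply within the selected one. The sum in Lemma 3 gains a factor $J$, so $O(k\ln J)$ further monitors suffice.

## VII. Conclusion

An attacker with $b$ seeds has about $N^b$ strategies, but the defender need not pay for them separately. A budget increase of order $\sqrt b$, up to logarithms, suffices against any responder. For fixed parameters, we determined the optimal increase up to a constant factor.

The main remaining question is the growth rate for large $b$ at fixed accuracy. It lies between the superpolylogarithmic bound of Theorem 3 and the square root of Theorem 1. We also made no attempt to optimize constants and ran no experiments, so the practical performance of Algorithm 1 is untested.

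## References

[1] N. Haghtalab, A. Laszka, A. D. Procaccia, Y. Vorobeychik, and X. Koutsoukos, "Monitoring stealthy diffusion," in *Proc. ICDM*, 2015, pp. 151–160.

[2] ——, "Monitoring stealthy diffusion," *Knowledge and Information Systems*, vol. 52, pp. 657–685, 2017.

[3] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[4] J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance, "Cost-effective outbreak detection in networks," in *Proc. KDD*, 2007.

[5] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *JMLR*, vol. 9, 2008.

[6] A. Krause, A. Roper, and D. Golovin, "Randomized sensing in adversarial environments," in *Proc. IJCAI*, 2011.

[7] R. S. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," in *Proc. NIPS*, 2017.

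[8] S. Tang, "Towards robust monitoring of stealthy diffusion," arXiv:1804.05932, 2018.

[9] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[10] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, 1995.

[11] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[12] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[13] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[14] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[15] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, 2005.

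[16] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[17] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover," *Theory of Computing*, vol. 11, 2015.

[18] Z. Dvir and S. Gopi, "2-server PIR with subpolynomial communication," *J. ACM*, vol. 63, 2016.

[19] V. Grolmusz, "Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs," *Combinatorica*, vol. 20, 2000.

[20] T. Liu, V. Vaikuntanathan, and H. Wee, "Conditional disclosure of secrets via non-linear reconstruction," in *Proc. CRYPTO*, 2017.

[21] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, 1994.

[22] A. Beimel and Y. Stahl, "Robust information-theoretic private information retrieval," *J. Cryptology*, vol. 20, 2007.

[23] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

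[24] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[25] G. Kortsarz, "On the hardness of approximating spanners," *Algorithmica*, vol. 30, 2001.

[26] "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483, 2026.
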